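# THE COST OF STALE WEIGHTS IN ALIGNED MULTI-OBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

DUNAMOO minimizes objectives with a common minimizer by selecting simplex weights at one iteration and applying them at the next. This delay costs only a constant factor in its convergence rate. We determine how far that guarantee extends to a delay of $\tau$ iterations, for convex quadratics with smoothness $\beta$, mixture curvature $\mu$, exact losses and a constant step $\eta\le1/\beta$. If $\beta/\mu\ge36$ and $3\tau$ objectives are allowed, the worst-case asymptotic convergence time is $\Theta\big((1+(\eta\beta\tau)^2)/(\eta\mu)\big)$. The worst-case long-run mean-square error under unbiased gradient noise of variance $\sigma^2$ is $\eta^2\sigma^2$ times this, up to constants. At the default step $1/(2\beta)$, both are quadratic in $\tau$. At that step, with $m$ objectives and $\beta/\mu\ge4$ fixed, the exponent of $\tau$ in the convergence time lies between $2-O(\log m/m)$ and $2-2/(m+2)$. The lower bounds start from uniform weights, use no ties, and also cover delayed maximum-gap selection.

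## 1 INTRODUCTION

In aligned multi-objective optimization (AMOO), several objectives share a minimizer, and an optimizer reweights them to exploit their different curvatures (Efroni et al., 2025). Anonymous (2027) introduced DUNAMOO for the stochastic problem. It selects weights by a quadratic program (QP) and uses them one iteration later, which keeps the update unbiased. Its analysis charges the movement during the delay to the progress of the intervening step, so the delay is nearly free.

Tolerating longer delays would be useful. Selection needs every objective's gradient, while an update needs one weighted gradient. Kretzu et al. (2025) measured a related QP method at 7–8% of the throughput of equal weighting. If selection runs on separate workers, the weights arrive $\tau$ iterations late.

Such staleness looks harmless. Gradients remain current, and with exact gradients no simplex weight can increase the distance to the common minimizer. Stability therefore never calls for a smaller step.

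> How much of DUNAMOO's guarantee can survive a delay of $\tau$ iterations?

We show that the rule can sustain a cycle in which each selected objective is nearly minimized by the time its weight arrives. The iterate travels a long way while hardly approaching the optimum.

**Contributions.** All results concern quadratics with exact losses. The lower bounds therefore also limit any analysis of a larger class.

- **A tight delay law.** With $3\tau$ objectives and $\beta/\mu\ge36$, we determine the asymptotic convergence time and the gradient-noise floor, up to absolute constants, for every delay and every constant step $\eta\le1/\beta$ (Theorem 1).
- **The role of the number of objectives.** At the default step, the convergence time is subquadratic in $\tau$ for every fixed number of objectives. Yet $O(\varepsilon^{-1}\log(2/\varepsilon))$ objectives with $\beta/\mu=4$ force time $\tau^{2-\varepsilon}$ for all large $\tau$ (Theorem 2).
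- **A remedy.** Keeping only every $\tau$-th selection makes the convergence time at most linear in $\tau$, although the weights become older (Proposition 1).

## 2 RELATED WORK

**Aligned optimization.** Efroni et al. (2025) and Kretzu et al. (2025) apply weights immediately. Anonymous (2027) treats $\tau=1$. Our general upper bound is that paper's argument with a longer lag. The lower bounds and the dependence on $m$ need different ideas. Periodic reuse of weights appears in Xu et al. (2025), for conflicting objectives.

**Delays and update orders.** For stale *gradients* on quadratics, Arjevani et al. (2020) obtain a cost linear in the delay, with steps of order $1/(\beta\tau)$. Prescribed cyclic orders can be slow for coordinate descent and continual regression (Sun & Ye, 2021; Evron et al., 2022). Here the order cannot be prescribed, because the algorithm must select it.

**Products of projections.** It is classical that projecting onto slowly rotating lines moves a vector with little loss of norm. Sakai (1995) compared displacement with norm loss for quasi-periodic products. Paszkiewicz (2012), Kopecká & Müller (2014) and Kopecká & Paszkiewicz (2015) simulated slow rotation with a fixed number of subspaces. We borrow that idea and their gluing of blocks along orthonormal vectors (see also Kopecká, 2019). Those constructions do not give the length bound we need, so Appendix C proves one. It uses the repeated folding of Ben-Tal & Nemirovski (2001).

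## 3 PRELIMINARIES

**Notation.** Weights lie in the probability simplex, norms are Euclidean, and $\asymp$ denotes equality up to absolute constant factors.

**Objectives.** Fix $0<\mu\le\beta$ and put $\kappa=\beta/\mu$. The class $\mathcal Q_m$ consists of all families of at most $m$ functions $f_i(x)=\frac12x^\top H_ix$, in any finite dimension, such that

$$0\preceq H_i\preceq\beta I,\qquad H_w:=\sum_iw_iH_i\succeq\mu I\ \text{ for some weight }w.$$

This is the case $M_{\mathrm f}=0$, $\mu_{\mathrm L}\ge\mu$ of Anonymous (2027), with the minimizer at the origin. Write $V_k=\|x_k\|^2$.

**Feedback.** Losses are exact. Column $i$ of $\widehat J_k$ is a measurable function of $x_k$ and fresh randomness, with conditional mean $H_ix_k$ and variance at most $\sigma^2$. This is the gradient oracle of Assumption A.1 in that paper.

## 4 DUNAMOO WITH DELAY $\tau$

Fix an integer $\tau\ge1$, a step $0<\eta\le1/\beta$ and a coefficient $0\le\lambda\le\eta$. The weights $w_0,\dots,w_{\tau-1}$ are uniform, and

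$$w_{k+\tau}\in\arg\max_w\Big\{2\sum_iw_if_i(x_k)-\lambda\|\widehat J_kw\|^2\Big\},\qquad x_{k+1}=x_k-\eta\widehat J_kw_k.\tag{1}$$

DUNAMOO is the case $\tau=1$, $\lambda=\eta$. Taking $\lambda=0$ gives delayed maximum-gap selection. Every result below holds for every $\lambda\in[0,\eta]$.

The *convergence time* $T$ of a run with exact gradients is defined by $e^{-1/T}=\limsup_kV_k^{1/k}$. The *noise floor* of a stochastic run is $\limsup_nn^{-1}\sum_{k<n}\mathbb EV_k$. Let $\mathsf T_m$ and $\mathsf E_m$ be their suprema over $\mathcal Q_m$, initial points, measurable tie rules and, for $\mathsf E_m$, oracles.

## 5 CONVERGENCE ANALYSIS

### 5.1 MAIN THEOREMS

**Theorem 1 (Tight delay law).** *Let $\kappa\ge36$, $m\ge3\tau$, $0<\eta\le1/\beta$ and $\sigma>0$. Then*

$$\mathsf T_m\asymp\frac{\mathsf E_m}{\eta^2\sigma^2}\asymp\frac{1+(\eta\beta\tau)^2}{\eta\mu}.$$

*The upper bounds hold for all $m$ and $\kappa$.*

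At the default step, the time is $\Theta(\kappa\tau^2)$ and the floor is $\Theta(\tau^2\sigma^2/(\beta\mu))$. The time is smallest for $\eta\asymp1/(\beta\tau)$, where it is $\Theta(\kappa\tau)$. Larger admissible steps remain stable but are slower in the worst case.

**Theorem 2 (A fixed number of objectives).** *Let $\eta=1/(2\beta)$.*

*(i) For all $m,\kappa,\tau$, we have $\mathsf T_m\le648\,\kappa\,\tau^{2-2/(m+2)}$.*

*(ii) Let $\kappa\ge4$, let $K\ge32$ be an integer, and let $m\ge21K\log_2K$. For all $\tau$ sufficiently large in terms of $K$,*

$$\mathsf T_m\ge\tau^{2-20/K},\qquad\mathsf E_m\ge\tau^{2-20/K}\eta^2\sigma^2.$$

For large $m$, the largest admissible $K$ gives the exponent $2-O(\log m/m)$.

**Scope of the lower bounds.** Every maximizer in the constructed runs is unique. The bounds describe long-run behavior, and a faster transient may come first. The dimension depends on $\tau$, and the threshold on $\tau$ in Theorem 2(ii) is very large. The noise is an oracle as in Section 3, and we do not realize it as the gradient of a sample loss.

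### 5.2 PROOF SKETCH

**1. Bound the movement.** A selected gap can disappear only if the iterate moves. Squared movement over $\tau$ steps is at most $O(\tau)$ times the decrease of $V$, and each step belongs to $\tau$ windows. This gives $\tau^2$. With $m$ objectives, one of $m+1$ ranges of scales contains no current loss. Crossing that range is inefficient, which improves the exponent (Appendix A).

**2. Build a cycle that selects itself.** With many objectives, the iterate circles an axis and always selects the objective on the opposite side. It reaches that side just as the weight arrives. Extra coordinates steer the algorithm from uniform weights into this cycle (Appendix B).

**3. Reuse a few objectives.** We simulate slow rotation with a fixed number of objectives (Appendix C). Four such rotations form a ring. While the iterate crosses one part, all objectives of the opposite part are optimal for the QP. A small perturbation then makes the required one uniquely optimal (Appendix D).

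### 5.3 DISCARDING SELECTIONS

**Proposition 1.** *Modify (1) by selecting only at multiples $k$ of $\tau$ and using the result at steps $k+\tau,\dots,k+2\tau-1$. With exact gradients, the convergence time on $\mathcal Q_m$ is at most $8\tau/(\eta\mu)$.*

The superlinear cost is therefore a property of rule (1). It does not apply to all methods that use stale weights.

## 6 CONCLUSION

At DUNAMOO's default step, the constant cost of one delayed iteration grows quadratically with the delay when enough objectives are allowed. A fixed number of objectives can come arbitrarily close to this exponent. The factor $\log m$ between the two exponents in Theorem 2 remains open.

## APPENDIX GUIDE

Appendix A proves all upper bounds. Appendix B completes Theorem 1, and Appendices C–D complete Theorem 2. Dividing $H_i,\mu,\sigma$ by $\beta$ and multiplying $\eta,\lambda$ by $\beta$ preserves the iterates, so we take $\beta=1$ throughout.

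## A UPPER BOUNDS

### A.1 Any number of objectives

Define the seminorms $|x|_i^2=x^\top H_ix$ and $|x|_w^2=x^\top H_wx$. They satisfy $\|H_wx\|\le|x|_w\le\|x\|$. Put $a_k=\mathbb E|x_k|_{w_k}^2$. Since $w_k$ is determined before step $k$, expanding the update gives

$$\eta a_k\le\mathbb EV_k-\mathbb EV_{k+1}+\eta^2\sigma^2.\tag{A.1}$$

Let $j$ maximize $|x_k|_j$, so that $|x_k|_j^2\ge\mu V_k$. Let $g$ be column $j$ of $\widehat J_k$ and let $W=w_{k+\tau}$. First-order optimality gives

$$|x_k|_j^2-|x_k|_W^2\le2\lambda\langle\widehat J_kW,\,g-\widehat J_kW\rangle\le\tfrac\lambda2\|g\|^2.$$

The conditional mean of $\|g\|^2$ is at most $|x_k|_j^2+\sigma^2$. Hence $\mu\,\mathbb EV_k\le2\,\mathbb E|x_k|_W^2+\eta\sigma^2$, and the triangle inequality yields

$$\mu\,\mathbb EV_k\le4a_{k+\tau}+4\,\mathbb E\|x_{k+\tau}-x_k\|^2+\eta\sigma^2.\tag{A.2}$$

Split the movement into its drift and martingale parts. Cauchy–Schwarz and orthogonality of martingale increments give

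$$\mathbb E\|x_{k+\tau}-x_k\|^2\le S\sum_{j=k}^{k+\tau-1}a_j+2\tau\eta^2\sigma^2,\qquad S=2\eta^2\tau.\tag{A.3}$$

**Noise floor.** By (A.1), the long-run average of $a_k$ is at most $\eta\sigma^2$. Averaging (A.2) gives $\mathsf E_m\le\eta\sigma^2(5+8\eta\tau+8\eta^2\tau^2)/\mu$.

**Convergence time.** For $\sigma=0$, sum (A.1)–(A.3) over $k\ge n$ to obtain

$$\sum_{k\ge n}V_k\le BV_n,\qquad B=\frac{4(1+\tau S)}{\eta\mu}.\tag{A.4}$$

These tails contract by $1-1/B$ per step. Thus $V_n\le BV_0(1-1/B)^n$ and $\mathsf T_m\le B$. This proves the upper bounds of Theorem 1.

*Proof of Proposition 1.* For $k$ a multiple of $\tau$, inequality (A.2) still holds. Now $x_{k+\tau}=Mx_k$ with $0\preceq M=(I-\eta H_{w_k})^\tau\preceq I$, so $\|x_{k+\tau}-x_k\|^2\le V_k-V_{k+\tau}$. Also $\eta a_{k+\tau}\le V_{k+\tau}-V_{k+2\tau}$. Therefore $V_{k+2\tau}\le(1-\eta\mu/4)V_k$. □

### A.2 A fixed number of objectives

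**Lemma A.1 (Movement bound).** *With exact gradients and arbitrary weights on at most $m$ objectives,*

$$\|x_\tau-x_0\|^2\le160\,\tau^{m/(m+2)}E,\qquad E=\eta\sum_{k<\tau}a_k.$$

*Proof.* Assume $E>0$, since otherwise nothing moves. Put $\rho=\tau^{1/(m+2)}$ and $h=\sqrt{E/\tau}$. We cut the trajectory into consecutive pieces.

Suppose a piece starts at $y=x_s$. One of the intervals $(h\rho^j,h\rho^{j+1}]$, $0\le j\le m$, contains no $|y|_i$. For that $j$, put $d=h\rho^{j+1}/2$. End the piece at the first $t\le\tau$ with $\delta:=\|x_t-y\|\ge d$, if there is one.

Each $i$ has $|y|_i\le2d/\rho$ or $|y|_i>2d$. In the second case, $|x_k|_i\ge|y|_i/2$ for $s\le k<t$. In both cases, $|y|_i\le2|x_k|_i+2d/\rho$. Let $E'=\eta\sum_{s\le k<t}a_k$. Since $\|x_t\|\le\|y\|$,

$$\delta^2\le2\langle y-x_t,y\rangle\le2\eta\sum_{k=s}^{t-1}\sum_iw_{k,i}|x_k|_i|y|_i\le4E'+\frac{4d}\rho\sqrt{(t-s)E'}.$$

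Dividing by $\delta\ge d\ge h\rho/2$ gives $\delta\le8E'/(h\rho)+4\sqrt{(t-s)E'}/\rho$. By Cauchy–Schwarz, the completed pieces move at most $12\sqrt{\tau E}/\rho$ in total. An unfinished last piece moves at most $h\rho^{m+1}/2=\sqrt{\tau E}/(2\rho)$. Finally, $12.5^2\le160$. □

Applied to every window, the lemma permits $S=160\eta\tau^{m/(m+2)}$ in (A.4). At $\eta=1/2$, this proves Theorem 2(i).

## B CYCLES THAT SELECT THEMSELVES

### B.1 From a cycle to a lower bound

Define the margin

$$D_{ij}(x)=\langle(H_i-H_j)x,\ x-2\lambda H_ix\rangle.$$

The derivative of the exact score at vertex $i$ toward vertex $j$ is $-D_{ij}(x)$. By concavity, vertex $i$ is the unique maximizer if $D_{ij}(x)>0$ for all $j\ne i$. Margins add over blocks of block-diagonal Hessians.

A *strict cycle* of rate $\varrho$ consists of indices $(i_k)$ with some period $P$ and nonzero vectors $(u_k)$ such that $u_0,\dots,u_{P-1}$ are pairwise nonparallel and

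$$u_{k+1}=(I-\eta H_{i_k})u_k,\qquad u_{k+P}=\varrho^Pu_k,\qquad D_{i_{k+\tau},j}(u_k)>0\quad(j\ne i_{k+\tau}).$$

**Lemma B.1 (Uniform start and noise).** *Let $\mu\le1/4$. Suppose an instance in $\mathcal Q_m$ with all $\eta\|H_i\|<1$ has a strict cycle of rate $\varrho\in[1-\eta/4,1)$. Then $\mathsf T_m\ge T_*$ and $\mathsf E_m\ge T_*\eta^2\sigma^2$, where $T_*=-1/(2\log\varrho)$.*

*Proof.* **Uniform start.** The intended weights are uniform before time $\tau$ and equal to vertex $i_k$ afterwards. Let $\bar H$ be the average Hessian, and redefine $u_k=(I-\eta\bar H)^{k-\tau}u_\tau$ for $k<\tau$. Then $(u_k)$ is the trajectory under the intended weights. There are $\gamma,\Gamma>0$ such that, for all $j\ne i_{k+\tau}$, the quantity $\varrho^{-2k}D_{i_{k+\tau},j}(u_k)$ is at least $\gamma$ when $k\ge\tau$ and at least $-\Gamma$ when $k<\tau$.

For $d\in[0.3,0.4]$, put $t(d)=(1-\eta d)^2/\varrho^2\in(0,1)$. The sequences $(t(d)^k)_{k\ge0}$ span a dense subspace of $\ell^2$. Indeed, a sequence orthogonal to all of them defines a power series that vanishes on an interval. Since $1-2\lambda d>0$, there are finitely many $d_l$ and coefficients $c_{il}$ such that

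$$\psi_i(k):=\sum_lc_{il}(1-2\lambda d_l)\,t(d_l)^k$$

is within $\gamma/4$ of $(\Gamma+\gamma)\mathbf 1\{k<\tau,\ i=i_{k+\tau}\}$ for all $i$ and $k$.

Append one coordinate for each $l$, with initial value $\delta^{-1/2}$ and Hessian entry $d_l+\delta c_{il}$ in objective $i$. For small $\delta>0$ these entries lie in $[0.28,0.5]$, so the instance remains in $\mathcal Q_m$.

Under the intended weights, the contribution of these coordinates to $\varrho^{-2k}D_{ij}$ at time $k$ tends to $\psi_i(k)-\psi_j(k)$ as $\delta\to0$. The convergence is uniform in $k$, because the terms are dominated by a multiple of $((1-0.28\eta)/\varrho)^{2k}$. Every required margin is thus at least $(\gamma/2-o(1))\varrho^{2k}>0$. Fix a small $\delta$. By induction, the algorithm uses the intended weights, so $V_k\ge\|u_k\|^2$ and $\mathsf T_m\ge T_*$.

**Noise.** Replace the original block $H_i$ by $H_i\otimes I_2$, and start it at $u_0\otimes y_0$ with $\|y_0\|=1$. When $k\ge\tau$ and this block equals $u_k\otimes y$, add the same vector

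$$\pm\sigma\,\frac{u_{k+1}}{\|u_{k+1}\|}\otimes\frac{y^\perp}{\|y\|}$$

to every gradient. Here the sign is fair and $y^\perp$ is $y$ rotated by $\pi/2$. Add no noise elsewhere. This rule depends only on the current point: the block determines $k$ modulo $P$, and the strictly decreasing appended coordinates reveal whether $k\ge\tau$.

The noise is orthogonal to every exact gradient, so it shifts the score by a constant. The block keeps the form $u_k\otimes y_k$ with $\|y_k\|$ nondecreasing. The margins therefore only grow, and the weights are unchanged.

For $k\ge\tau$, the block's squared norm satisfies $U_{k+1}=b_kU_k+\eta^2\sigma^2$, where $b_k=\|u_{k+1}\|^2/\|u_k\|^2\le1$. Hence

$$\eta^2\sigma^2/U_{k+1}\le\log U_{k+1}-\log U_k-\log b_k.$$

As $U_k$ grows at most linearly, the long-run average of the left side is at most $1/T_*$. The arithmetic–harmonic mean inequality gives $\mathsf E_m\ge T_*\eta^2\sigma^2$. □

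### B.2 The lower bounds of Theorem 1

Put $l=\lceil8/\eta\rceil$, so that $8\le l\eta\le9$.

If $\tau<3l$, then $\eta\tau<27$ and the single objective $\mu x^2/2$ suffices. Its convergence time is at least $1/(4\eta\mu)$, and noise $\pm\sigma$ gives a floor of at least $\eta\sigma^2/(2\mu)$.

Now let $\tau\ge3l$. Put $\phi=\pi/(\tau+l)$, $\omega=e^{\mathrm i\phi}$ and $r=\sqrt{18\mu}$. Then $l\phi\le\pi/4$ and $r^2\le1/2$. On $\mathbb R\times\mathbb C$, take the $P=2(\tau+l)\le3\tau$ objectives

$$f_j(s,z)=\frac\alpha{2\eta}\,|z-r\omega^js|^2,\qquad j\in\mathbb Z/P\mathbb Z.$$

**The trajectory.** We seek $u_k=\varrho^k(1,rb\,\omega^k)$ with $i_k=k+l$ and $b>0$. By rotation symmetry, the update holds exactly when

$$\varrho b\omega=(1-\alpha)b+\alpha\omega^l,\qquad\varrho=1-\alpha r^2(1-b\cos l\phi).\tag{B.1}$$

Since $\omega\sin l\phi=\sin((l-1)\phi)+\omega^l\sin\phi$, the first equation is solved by

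$$\alpha=1-\varrho\,\frac{\sin((l-1)\phi)}{\sin l\phi},\qquad b=\frac{\alpha\sin l\phi}{\varrho\sin\phi}.$$

Let $\varrho$ range over $[1-2r^2l\phi^2,1]\subset[1-1/l,1]$. Concavity of the sine gives $\alpha\sin l\phi\ge\phi\cos l\phi$ and $\alpha\le1/l+1-\varrho$. Thus

$$\frac1{2l}\le\alpha\le\frac2l,\qquad b\ge\cos l\phi.$$

At $\varrho=1$ we have $b=\cos((l-\frac12)\phi)/\cos(\phi/2)\le1$, so the right side of the second equation in (B.1) is below $\varrho$. At the other endpoint it is at least $1-(2/l)r^2\sin^2l\phi\ge\varrho$. By continuity, there is a solution $\varrho<1$. For this solution, (B.1) forces $b\cos l\phi<1$, so $1/\sqrt2\le b\le\sqrt2$.

**Membership in $\mathcal Q_m$.** Put $c=\alpha/\eta\in[1/18,1/4]$. Each Hessian has norm $c(1+r^2)<1$. The average objective is $\frac c2(|z|^2+r^2s^2)$, whose curvature is $cr^2\ge\mu$.

**Strictness.** Since $\omega^{i_\tau}=-1$, direct computation gives

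$$D_{i_\tau,j}(u_0)=2cr^2(1+\cos j\phi)\big[b-\lambda c(1+b)(1+r^2b)\big].$$

Here $\lambda c\le1/4$, and $(1+b)(1+b/2)<4b$ on $[1/\sqrt2,\sqrt2]$. The margin is therefore positive for $j\ne i_\tau$. Symmetry handles every other $k$.

Finally, $\varrho\ge1-\eta/8$. Lemma B.1 applies with $T_*\ge1/(8r^2l\phi^2)=\Omega(\eta\tau^2/\mu)$. □

## C SLOW MOTION WITH FEW SUBSPACES

**Proposition C.1.** *Fix an integer $K\ge32$. For every sufficiently large $X$, there are at most $5K\log_2K+1$ affine subspaces $W_a$ of a Euclidean space and an orbit of orthogonal projections $z_t=P_{W_{a_t}}z_{t-1}$, $1\le t\le L$, such that*

$$L\le X^{1+9/K},\qquad\|z_L-z_0\|\ge\tfrac12,\qquad\sum_t\|z_t-z_{t-1}\|^2\le X^{-1+9/K}.$$

### C.1 Plans and two operations

A *plan* in $\mathbb R^d$ consists of affine subspaces $W_a$ called constraints, a subspace $Y$ spanned by a set of *free* coordinates, an amplitude $A>0$, and a polygonal path whose endpoints are at least $1$ apart. We require two properties.

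1. Along the path, $\|P_Yz\|\le A$.
2. The increment of each segment is written as $\Delta=v_0+\sum_av_a$. Here $v_0\in Y$, each $v_a$ is normal to $W_a$, and $v_a=0$ unless the segment lies in $W_a$.

Subdividing a segment scales its decomposition proportionally. The *size* of the plan and the *work* of a group $g$ of constraints are

$$N=\sum_{\text{segments}}(\|\Delta\|+\|v_0\|+A),\qquad F(g)=\sum_{\text{segments}}\ \sum_{a\in g}\|v_a\|.$$

The *swing* $R(g)$ is the largest distance from a point of the path to a member of $g$.

The first operation reduces the amplitude, and the second reduces the number of constraints. In both, $q\ge2$ bounds the dimension and the number of constraints, and $C$ is an absolute constant. Afterwards both counts are at most $q^C$.

**Lemma C.2 (Folding).** *For an integer $1\le r\le q$, there is a new plan with amplitude $\sqrt d\,2^{-r}A$ and size at most $q^CN$. It has one additional group, with work at most $q^CN$ and swing at most $2A$. Existing groups keep their work and swing.*

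*Proof.* For each free coordinate $\xi_0$, add coordinates $\xi_1,\dots,\xi_r$ and lift the path by

$$\xi_l=|\xi_{l-1}|-2^{-l}A.$$

Then $|\xi_l|\le2^{-l}A$. The new constraints are the hyperplanes $\xi_l=\pm\xi_{l-1}-2^{-l}A$, which are always within $2A$ of the path. Only the coordinates $\xi_r$ are free in the new plan. Old constraints ignore the new coordinates.

Cut a segment whenever some $\xi_0$ crosses a multiple of $2^{-r}A$. This makes at most $d(1+2^r\|\Delta\|/A)$ cuts. On each piece the signs of $\xi_0,\dots,\xi_{r-1}$ are constant, so its lift is a segment lying in one hyperplane of each pair.

Keep the old normal vectors. It remains to decompose $v_0$ and the increments of $\xi_1,\dots,\xi_r$. Each of these increments has the same magnitude as that of $\xi_0$. Write $e_l$ for the unit vector of $\xi_l$. The available normals are $e_{l-1}\mp e_l$, so each $e_l$ equals $\pm e_r$ plus at most $r$ signed normals. This gives the decomposition. Summing over the pieces gives the bounds on work and size. □

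**Lemma C.3 (Compression).** *Let $g$ have $c\ge2$ constraints, and let $R\ge\max\{R(g),A\}$. There is a new plan with amplitude $3A$ in which $g$ is replaced by a group $g'$ of $2\lceil\log_2c\rceil+1$ constraints, and*

$$N'\le q^C(N+F(g)),\qquad F(g')\le q^CF(g)R/A,\qquad R(g')\le2A.$$

*For every other group, the work is multiplied by $\sqrt2$ and the swing does not increase.*

*Proof.* Give the members of $g$ distinct binary labels of length $k=\lceil\log_2c\rceil$. Put $\pi_a(z)=z-P_{W_a}z$ and $\theta=A/(R\sqrt c)$. Use coordinates $(p,s,y)$, where $p,s\in\mathbb R^d$ and $y$ has blocks $y_{a,i}\in\mathbb R^d$ for $a\in g$ and $1\le i\le k$. The free coordinates are those of $Y$ inside $p$, and all of $s$ and $y$.

Each constraint outside $g$ becomes $\{p-s\in W_a\}$. The group $g'$ consists of

$$W_*=\Big\{\sum_iy_{a,i}=\theta\pi_a(p-s)\ \text{ for all }a\in g\Big\}$$

and, for $1\le i\le k$ and $b\in\{0,1\}$,

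$$W_{i,b}=\{y_{a,i}=0\ \text{ for all }a\text{ whose }i\text{-th bit is }b\}.$$

Subdivide the old path until $\sum_{a\in g}\|v_a\|\le A$ on each segment. This adds at most $F(g)/A$ segments. To replace a segment from $z$ to $z+\Delta$, start at $(z,0,0)$. For each $a\in g$ with $v_a\ne0$, make three moves.

1. For every $a'\ne a$ in $g$, choose a position $i$ where the labels differ and set $y_{a',i}=\theta\pi_{a'}(z)$. This is one free move of length at most $A$. Since $\pi_a(z)=0$, the new point lies in $W_*$ and in the $k$ constraints $W_{i,b}$ that match the label of $a$.
2. Move by $(v_a,v_a,0)$. This fixes $p-s$ and $y$, so it stays in those constraints. Let $\tilde y$ have blocks $\tilde y_{a,i}=-v_a/\theta$ for all $i$, and zeros elsewhere. Then $(v_a,-v_a,\tilde y)$ is normal to $W_*$. Normals to the matching $W_{i,b}$ cancel $\tilde y$, and the remainder $(0,2v_a,0)$ is free.
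3. Reset $y$ to zero by a free move.

The point is now $(z+U,U,0)$, where $U=\sum_{a\in g}v_a$. Move straight to $(z+\Delta,0,0)$. During this move $p-s$ traverses the old segment, and the increment is

$$\sum_{a\notin g}(v_a,-v_a,0)+(v_0,\ \Delta-v_0-2U,\ 0).$$

These summands are admissible normals and a free vector.

Throughout, $p-s$ is on the old path and $\|s\|,\|y\|\le A$. Hence amplitude $3A$ is valid, and the other swings do not increase. Each member of $g'$ can be reached by changing only $y$, by at most $2A$. Each segment becomes at most $3c+1$ segments of total size $O(cA+\|\Delta\|+\|v_0\|)$. Move 2 uses work $O(k\|v_a\|/\theta)$. These estimates give all the bounds. □

### C.2 Proof of Proposition C.1

Compression adds a group's work to the size of the plan. We therefore postpone each compression until the allowed size has caught up with that work.

**Schedule.** Let $n=K^{J+1}$ be the largest power of $K$ not exceeding $\log\log\log X$. Put $r=\lfloor(\log_2X)/n\rfloor$ and $\Lambda=2^r$, so that $2^{-n}X\le\Lambda^n\le X$. Start with the segment $[0,1]$, $Y=\mathbb R$, $A=1$ and no constraints. At stage $t=1,\dots,n+K^J$, do the following.

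- If $t\le n$, fold with parameter $r$ and assign the new group to the interval $(t-1,t]$.
- Consider each interval $(t_0,t_0+K^j]\subseteq(0,n]$ with $1\le j\le J$, $K^j\mid t_0$ and $t=t_0+2K^j$. Compress the union of the groups of its $K$ subintervals of length $K^{j-1}$, and assign the result to it. Those groups were formed at earlier stages.

We write $\lesssim$ for inequalities up to the accumulated factors from the two lemmas. Let $q$ also bound $r$, $K$ and these factors. Initially $q=O(\log X)$, and each of the at most $2n$ operations raises $q$ to at most a fixed power. Hence $q\le\exp((\log\log X)^{O(1)})=X^{o(1)}$ throughout.

**Invariants.** At stage $t$, after any fold, $\Lambda^{-\min(t,n)}\le A\lesssim\Lambda^{-\min(t,n)}$. We claim that $N\lesssim\Lambda^{4t/K}$ and that the group of $(t_0,t_0+K^j]$ satisfies

$$R(g)\lesssim\Lambda^{-t_0},\qquad F(g)\lesssim\Lambda^{4t_0/K+4K^j}.\tag{C.1}$$

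A fold preserves these claims, and its new group satisfies (C.1) with $j=0$.

At a compression, the union has swing $\lesssim\Lambda^{-t_0}$ and work

$$\lesssim\Lambda^{4(t_0+K^j)/K+4K^{j-1}}=\Lambda^{4t/K}.$$

The bound on $N$ is therefore preserved. We can take $R/A\lesssim\Lambda^{2K^j}$ in Lemma C.3. The new work then has exponent at most $4t_0/K+8K^{j-1}+2K^j\le4t_0/K+4K^j$, and the new swing is at most $2A\lesssim\Lambda^{-t_0}$. This proves the claims.

**Number of constraints.** Let $c_j$ be the largest group size at level $j$. Then $c_0\le X$ and $c_j\le2\log_2(Kc_{j-1})+3$, so

$$c_j\le5\log_2\max\{K,c_{j-1}\}.$$

After $O(\log^*X)$ levels, where $\log^*$ is the iterated logarithm, we have $c_j\le5\log_2K<K$, and this persists. Since $J/\log^*X\to\infty$, the final $K$ groups contain at most $5K\log_2K$ constraints. Their work and the final size are at most $X^{8/K+o(1)}$, and $A=X^{-1+o(1)}$.

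**From the plan to an orbit.** Add the subspace $W_0=Y^\perp$, to which every $v_0$ is normal. Subdivide until $\|v_0\|+\sum_a\|v_a\|\le A$ on each segment, and traverse its nonzero summands one at a time. This gives points $p_0,\dots,p_L$ and labels $a_t$, with $L\le X^{1+8/K+o(1)}$. Each $p_t-p_{t-1}$ is normal to $W_{a_t}$, and both points are within $2A$ of $W_{a_t}$.

Let $z_0=p_0$, $z_t=P_{W_{a_t}}z_{t-1}$ and $h_t=z_t-p_t$. Let $Q_t$ project onto the normal space of $W_{a_t}$. Since $p_{t-1}$ and $p_t$ have the same projection onto $W_{a_t}$,

$$h_t=(I-Q_t)h_{t-1}+(P_{W_{a_t}}p_t-p_t).$$

The two terms are orthogonal. Telescoping gives $\|h_L\|^2+\sum_t\|Q_th_{t-1}\|^2\le4A^2L$. Also $\|z_t-z_{t-1}\|\le2A+\|Q_th_{t-1}\|$. Hence

$$\sum_t\|z_t-z_{t-1}\|^2\le16A^2L\le X^{-1+8/K+o(1)},$$

and $\|z_L-z_0\|\ge1-\|h_L\|=1-o(1)$. □

## D THE LOWER BOUND FOR FEW OBJECTIVES

### D.1 A nearly lossless quarter turn

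**Lemma D.1.** *Fix an integer $K\ge32$. For every sufficiently large integer $n$, there are at most $5K\log_2K+3$ matrices $0\preceq G_a\preceq\frac12I$ and linearly independent vectors $y_0,\dots,y_n$ such that*

$$y_t=(I-\tfrac12G_{a_t})y_{t-1},\qquad y_n\perp y_0,\qquad\|y_n\|\ge(1-n^{-1+19/K})\|y_0\|.$$

*Proof.* **Linear projections.** Apply Proposition C.1 with $X=n^{1-9/K}$, and dilate by $4\sqrt{\log n}$. Then

$$L\le n^{1-81/K^2},\qquad\|z_L-z_0\|^2\ge4\log n,\qquad E:=\sum_t\|z_t-z_{t-1}\|^2\le16n^{-1+18/K}\log n.$$

The Gaussian kernel is positive semidefinite (Schoenberg, 1938), so there are unit vectors $\varphi_t$ with $\langle\varphi_s,\varphi_t\rangle=e^{-\|z_s-z_t\|^2/2}$. Let $\Pi_a$ project onto the span of those $\varphi_t$, $t\ge1$, with $a_t=a$. If $a_s=a_t$, Pythagoras gives $\|z_{t-1}-z_s\|^2=\|z_{t-1}-z_t\|^2+\|z_t-z_s\|^2$. Therefore

$$\Pi_{a_t}\varphi_{t-1}=e^{-\|z_t-z_{t-1}\|^2/2}\varphi_t.$$

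**Short steps.** Replace each projection by $\lceil30\log n\rceil$ applications of $I-\frac18(I-\Pi_a)$. Each replacement has operator error at most $n^{-4}$. In fewer than $n-1$ steps, $\varphi_0$ is sent to a vector $v$ within $n^{-3}$ of $e^{-E/2}\varphi_L$.

**Exact orthogonality.** Write $v=\epsilon\varphi_0+be$, where $e\perp\varphi_0$ is a unit vector and $b\ge0$. Then $|\epsilon|\le2n^{-2}$ and $b\ge1/2$. Put $h=\varphi_0+(15\epsilon/b)e$. The matrix $I-hh^\top/16$ sends $v$ to $v-\epsilon h$, which is orthogonal to $\varphi_0$. Pad with identity steps to reach length $n$. Every step matrix $M$ is symmetric with spectrum in $[7/8,1]$.

**Independence.** Let $\Gamma$ be diagonal with $n+1$ distinct entries in $[1-n^{-2},1]$. Replace each $M$ by $M\otimes\Gamma$ and start at $\varphi_0\otimes\mathbf 1$. The vectors $\Gamma^t\mathbf 1$, $0\le t\le n$, are independent by the Vandermonde determinant. The old iterates are nonzero, so the new iterates are independent. Orthogonality is preserved, and the norm ratio is at least $1-E/2-O(1/n)$. Set $G=2(I-M\otimes\Gamma)$. □

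### D.2 Proof of Theorem 2(ii)

**The ring.** Take four quarter turns from Lemma D.1, indexed by $p\in\mathbb Z/4\mathbb Z$. Their lengths are $\lfloor\tau/2\rfloor$ for even $p$ and $\lceil\tau/2\rceil$ for odd $p$. Fix orthonormal vectors $e_0,\dots,e_3$. Embed the space of turn $p$ isometrically as $E_p$, with initial direction $e_p$ and final direction $e_{p+1}$. Make the remaining part of $E_p$ orthogonal to the other three spaces. Then $E_p\perp E_{p+2}$.

For each matrix $G_a$ of turn $p$, define a Hessian equal to $G_a$ on $E_p$ and to $\frac12I$ on $E_p^\perp$. This gives at most $21K\log_2K$ objectives. The average of one Hessian from turn 0 and one from turn 2 is at least $\frac14I$.

Running the four turns cyclically from $e_0$, with $\eta=1/2$, gives indices $i_k$ of period $2\tau$ and vectors $u_k$ with

$$u_{k+2\tau}=\varrho^{2\tau}u_k,\qquad1-O(\tau^{-1+19/K})\le\varrho^{2\tau}<1.$$

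The last inequality is strict because every nonzero step reduces the norm.

The vectors $u_0,\dots,u_{2\tau-1}$ are independent. To see this, project a linear relation onto $E_p\cap\{e_p,e_{p+1}\}^\perp$. By Lemma D.1, the coefficients of the interior points of turn $p$ vanish. Only multiples of the orthonormal $e_p$ remain.

**Selection.** Suppose step $k$ belongs to turn $p$. Then $u_k\in E_p$, and $i=i_{k+\tau}$ belongs to turn $p+2$. Hence $H_iu_k=u_k/2$, and

$$D_{ij}(u_k)=(1-\lambda)\big\langle(\tfrac12I-H_j)u_k,\,u_k\big\rangle\ge0.$$

Equality holds only if $H_ju_k=u_k/2$.

**Removing ties.** Choose vectors $\xi_k$ with $\langle\xi_k,u_l\rangle=\mathbf 1\{k=l\}$ for $0\le k,l<2\tau$. For each such $k$, add $\delta\xi_k\xi_k^\top$ to $H_{i_{k+\tau}}$. This changes $H_ju_k$ only for $j=i_{k+\tau}$, and then by $\delta\xi_k$. Since $i_k\ne i_{k+\tau}$, the trajectory is unchanged.

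For $j\ne i_{k+\tau}$, each zero margin becomes $\delta(1-\lambda)-2\lambda\delta^2\|\xi_k\|^2$. For small $\delta>0$ this is positive, the other margins stay positive, and all Hessians remain at most $I$. The mixture curvature does not decrease.

We have obtained a strict cycle in $\mathcal Q_m$, with $\varrho\ge7/8$ for large $\tau$. Lemma B.1 applies with $T_*=\Omega(\tau^{2-19/K})$, which exceeds $\tau^{2-20/K}$ for all sufficiently large $\tau$. □
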